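\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}

\newcommand{\NS}{\rho_{\mathrm{NS}}}
\newcommand{\CP}{\rho_{\mathrm{CP}}}
\newcommand{\EF}{\rho_{\mathrm{EF}}}
\newcommand{\blk}[2]{\langle #1,#2\rangle}
\newcommand{\Stab}{\textsc{Stability}}
\newcommand{\Over}{\textsc{Overflow}}

\title{A Complexity Trichotomy for Congested Assignments\\ under Perceived Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study congested assignments in which an agent evaluates another post, holding $k$ agents, at a perceived congestion $\rho(k)$. Nash stability, competitiveness, and envy-freeness are three choices of $\rho$. In the model of Chen, Guo, and Wen, where each of $n$ agents must receive one of the $n$ tuples he lists, we classify every efficiently computable $\rho$. If $\rho(k)\ge k+1$ for all $k$, a stable assignment always exists. If $\rho(k)\le\max(k,1)$ for all $k$, existence can be decided in polynomial time. In every other case it is NP-complete, and for all but one function $\rho$ this holds even without ties. Parameterized by the number of posts, the NP-complete cases are fixed-parameter tractable if only finitely many $k$ have $\rho(k)>k$, and W[1]-hard if there are infinitely many such $k$ with polynomially bounded gaps.
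\end{abstract}

\section{Introduction}\label{sec:intro}

Congested assignment~\cite{BM} asks for a distribution of agents among posts. Each agent cares about his post and about its \emph{congestion}, the number of agents placed there, and he prefers smaller crowds. Chen, Guo, and Wen~\cite{CGW23} consider three solution concepts, which behave very differently. A \emph{Nash stable} assignment always exists~\cite{Mil}. A \emph{competitive} assignment may not exist, but they decide its existence in polynomial time. For \emph{envy-free} assignments, they show that the existence question is NP-complete.

The three concepts differ in a single detail: the congestion at which an agent evaluates a post other than his own. If that post holds $k$ agents, he evaluates it at
\[
\NS(k)=k+1,\qquad \CP(k)=\max(k,1),\qquad
\EF(k)=\begin{cases}\infty&\text{if }k=0,\\ k&\text{if }k\ge1,\end{cases}
\]
respectively. Other \emph{perception rules} $\rho$ arise just as easily. Occupancy may be published in rounded form. An agent may notice his own effect on a small group but not on a large one. A designer may tolerate envy that disappears after a small relative change in congestion. This leads us to ask: \emph{for which rules $\rho$ can one efficiently decide whether a stable assignment exists?}

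We answer this question for all efficiently computable rules, with no monotonicity assumption. We work in the model of~\cite{CGW23}, in which each of the $n$ agents lists $n$ post--congestion tuples and must receive one of them. Rules are compared pointwise.
\begin{itemize}
\item \textbf{Trichotomy.} If $\rho\ge\NS$, a stable assignment always exists. If $\rho\le\CP$, existence can be decided in polynomial time (Theorem~\ref{thm:easy}). For every other rule it is NP-complete (Theorem~\ref{thm:np}).
\item \textbf{Strict preferences.} If ties are forbidden, exactly one of the NP-complete cases becomes polynomial. It is the rule $\rho^*$ with $\rho^*(0)=2$ and $\rho^*(k)=1$ for all $k\ge 1$ (Theorem~\ref{thm:star}). All others stay NP-complete (Theorem~\ref{thm:np}).
\item \textbf{Few posts.} Let $\rho$ be one of the NP-complete cases, and let $L=\{k\ge1\mid\rho(k)>k\}$. If $L$ is finite, the problem is fixed-parameter tractable in the number $m$ of posts (Theorem~\ref{thm:fpt}). If $L$ is infinite with polynomially bounded gaps, it is W[1]-hard in $m$ (Theorem~\ref{thm:w1}). We leave the parameterized complexity open when $L$ has superpolynomial gaps.
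\end{itemize}

Thus, unless $\mathrm P=\mathrm{NP}$, competitiveness is the weakest tractable concept of this kind among those that can fail to exist. Raising even a single value of $\CP$ makes the problem NP-complete, and so does lowering a single value of $\NS$. The following table shows some special cases; the last column refers to the parameter $m$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
Perception & $\rho(k)$ & Existence & Few posts\\\hline
rounded down, $r\ge2$ & $\max(1,r\lfloor k/r\rfloor)$ & in P & \\
rounded up, $r\ge2$ & $\max(1,r\lceil k/r\rceil)$ & NP-complete & W[1]-hard\\
relative error, rational $0<\varepsilon<1$ & $\max(1,\lfloor(1+\varepsilon)k\rfloor)$ & NP-complete & W[1]-hard\\
own effect noticed up to $K\ge1$ & $k+1$ if $k\le K$, else $k$ & NP-complete & FPT\\
overhead for an empty post & $2$ if $k=0$, else $k$ & NP-complete & FPT\\\hline
\end{tabular}
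\end{center}

We also show that Nash stability becomes NP-complete as soon as a single agent uses $\CP$ in place of $\NS$ (Proposition~\ref{prop:one}). For non-decreasing rules, NP-completeness persists when agents rank all tuples (Proposition~\ref{prop:complete}).

\paragraph{Earlier work.}
The closest results are those of Chen, Guo, and Wen. Their conference paper~\cite{CGW25} adds a maximization variant of competitiveness, and parameterized algorithms for that variant and for envy-freeness. The two cases in Theorem~\ref{thm:easy} follow quickly from~\cite{Mil,BM,CGW23}. Our contribution is that no other rule is tractable unless $\mathrm P=\mathrm{NP}$, together with the finer classifications above. Kleer and Sch\"afer~\cite{KS} also let players misperceive congestion, but they study the inefficiency of equilibria in affine congestion games. In group activity selection, Darmann et al.~\cite{Dar} show that giving every agent an acceptable tuple is NP-hard for decreasing preferences. In our model this task is always feasible~\cite{BM}, so the hardness must come from stability, and it must do so however little the rule demands. Ganian, Ordyniak, and Rahul~\cite{GOR} obtain W[1]-hardness for group activity selection, with preferences that need not be decreasing, through a multidimensional numerical problem. Our W[1]-hardness proof takes a similar route.

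\paragraph{Paper outline.}
Section~\ref{sec:prelim} defines perception rules. Section~\ref{sec:alg} contains the algorithms, Section~\ref{sec:np} the NP-hardness results, and Section~\ref{sec:w1} the W[1]-hardness result.

\section{Preliminaries}\label{sec:prelim}

We write $[z]=\{1,\dots,z\}$. For a vector $s$ and an index set $X$, we write $s(X)=\sum_{a\in X}s_a$.

An \emph{instance} $I$ has a set $A$ of $m$ \emph{posts} and a set $V$ of $n$ \emph{agents}. Each agent $v$ has an explicitly given \emph{list}. This is a weak order $\succeq_v$ on the tuples $(a,d)$ with $a\in A$ and $d\in[\lambda(v,a)]$, for some integers $\lambda(v,a)\ge0$, such that $(a,d)\succ_v(a,d+1)$ whenever both are listed. Listed tuples are \emph{acceptable}. All other tuples, including $(a,\infty)$, rank strictly below the acceptable ones. As in~\cite{CGW23}, every list has exactly $n$ tuples. Receiving an acceptable tuple then corresponds to the top-$n$-fairness of~\cite{BM}.

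Our reductions pass through \emph{generalized instances}, whose lists may have any length. An instance is \emph{strict} if no list has ties. When writing lists, we abbreviate the block $(a,1)\succ(a,2)\succ\dots\succ(a,d)$ by $\blk{a}{d}$.

An \emph{assignment} is a map $\Pi\colon V\to A$. Its \emph{congestion profile} $s$ is given by $s_a=|\Pi^{-1}(a)|$. Agent $v$ \emph{receives} the tuple $(\Pi(v),s_{\Pi(v)})$.

\begin{definition}[Perception rules and stability]
A \emph{rule} is a function $\rho\colon\{0,1,2,\dots\}\to\{1,2,\dots\}\cup\{\infty\}$ such that $\rho(k)$ is computable in time polynomial in $k$. Under an assignment $\Pi$ with profile $s$, agent $v$ \emph{objects to} a post $b\ne\Pi(v)$ if
\[
(b,\rho(s_b))\succ_v(\Pi(v),s_{\Pi(v)}).
\]
The assignment is \emph{$\rho$-stable} if every agent receives an acceptable tuple and no agent objects to any post. For a fixed rule $\rho$, the problem $\rho$-\Stab{} asks whether a given instance has a $\rho$-stable assignment.
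\end{definition}

The problem is clearly in NP. The rules $\NS$, $\CP$, and $\EF$ give the three concepts of~\cite{CGW23}. If $\rho\le\rho'$, then every $\rho$-stable assignment is $\rho'$-stable.

\begin{definition}[Tight and loose levels]
An integer $k\ge1$ is a \emph{tight level} of $\rho$ if $\rho(k)\le k$, and a \emph{loose level} otherwise. The loose levels are \emph{dense} if there is a constant $c$ such that, for every $x\ge2$, some loose level lies between $x$ and $x^c$.
\end{definition}

Note that $\rho\ge\NS$ if and only if $\rho$ has no tight level. Likewise, $\rho\le\CP$ if and only if $\rho(0)=1$ and $\rho$ has no loose level.

\begin{example}
Take two posts $a,b$ and $2k$ agents, each with the list $\blk ak\succ\blk bk$. For everyone to receive an acceptable tuple, both posts must hold $k$ agents. The agents at $b$ then object to $a$ exactly if $k$ is tight. Hence every rule $\rho\not\ge\NS$ has a no-instance.
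\end{example}

\section{Algorithms for Stable Assignments}\label{sec:alg}

Once the congestion profile is known, stability is a flow problem; compare~\cite[Theorem~4.5]{Dar}. For a vector $s$, call a pair $(v,a)$ \emph{$s$-admissible} if $(a,s_a)$ is acceptable to $v$ and $(a,s_a)\succeq_v(b,\rho(s_b))$ for all $b\ne a$.

\begin{lemma}\label{lem:flow}
Given a vector $s$, one can decide in polynomial time whether some $\rho$-stable assignment has profile $s$.
\end{lemma}
\begin{proof}
We need to assign all agents along $s$-admissible pairs so that each post $a$ gets exactly $s_a$ of them. This is a bipartite flow problem.
\end{proof}

Trying all profiles solves $\rho$-\Stab{} in time $|I|^{O(m)}$ for every rule.

\subsection{Rules above Nash Stability or below Competitiveness}

We use three known results. The first two concern agents with weak orders on all of $A\times[n]$ that are strictly decreasing in the congestion.
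\begin{enumerate}
\item[(R1)] A Nash stable assignment exists~\cite{Mil}.
\item[(R2)] The vector $(\max(s_a,1))_{a\in A}$ is the same for all competitive assignments~\cite[Proposition~3]{BM}.
\item[(R3)] In polynomial time, one can find a competitive assignment for an instance or conclude that there is none~\cite{CGW23,CGW25}.
\end{enumerate}
To apply (R1) and (R2), we append the unlisted tuples of $A\times[n]$ to each list in order of increasing congestion.

\begin{theorem}\label{thm:easy}
If $\rho\ge\NS$, then every instance has a $\rho$-stable assignment. If $\rho\le\CP$, then $\rho$-\Stab{} is solvable in polynomial time.
\end{theorem}
\begin{proof}
Let $\rho\ge\NS$, and take a Nash stable assignment from (R1). Suppose that an agent $v$ at post $a$ receives an unacceptable tuple. Then $(b,s_b+1)$ is also unacceptable to him for every $b\neq a$. So $\lambda(v,a)\le s_a-1$ and $\lambda(v,b)\le s_b$ for $b\ne a$, and his list has fewer than $n$ tuples, a contradiction. The assignment is therefore $\NS$-stable, and hence $\rho$-stable.

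Let $\rho\le\CP$. Every $\rho$-stable assignment is competitive, so we may answer no unless (R3) finds a competitive assignment. Let $p$ be its vector from (R2). If a profile $s$ satisfies $\max(s_a,1)=p_a$, then $\rho(s_a)=\rho(p_a)$, because $\rho(0)=\rho(1)=1$. Consequently, an assignment is $\rho$-stable if and only if it uses only $p$-admissible pairs, has $s_a=p_a$ whenever $p_a\ge2$, and has $s_a\le1$ whenever $p_a=1$. This is a flow problem with lower bounds.
\end{proof}

\subsection{Rules with Finitely Many Loose Levels}

For such a rule, all but a few agents sit at crowded posts, and among these posts there is no envy. We show that this nearly determines the profile, even though we do not know who the few other agents are.

\begin{definition}
Let $\emptyset\ne B\subseteq A$ and $t\ge0$. A vector $s$ of positive integers indexed by $B$ is a \emph{$(B,t)$-profile} if some set $W$ of $n-t$ agents can be assigned to $B$ with congestions $s$ so that the following holds. If $v\in W$ is assigned to $a$, then $(a,s_a)$ is acceptable to $v$ and $(a,s_a)\succeq_v(b,s_b)$ for all $b\in B$.
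\end{definition}

Algorithm~\ref{alg:ascend} raises a table $T$ of lower bounds, as in~\cite{CGW23}. It uses the minimal overdemanded sets of Demange, Gale, and Sotomayor~\cite{DGS}, but with a margin of $t$ agents per post. Let $D_v(T)$ be the set of posts $a\in B$ such that $(a,T_a)$ is acceptable to $v$ and $(a,T_a)\succeq_v(b,T_b)$ for all $b\in B$. A set $X\subseteq B$ is \emph{overfull} if more than $T(X)+t|X|$ agents satisfy $\emptyset\ne D_v(T)\subseteq X$. The empty set is never overfull.

\begin{algorithm}[ht]
\caption{Approximating all $(B,t)$-profiles}\label{alg:ascend}
$T_a\gets1$ for all $a\in B$\;
\While{$T(B)\le n-t$}{
  \lIf{no subset of $B$ is overfull}{\Return $T$}
  choose an inclusion-minimal overfull set $X$\;
  $T_a\gets T_a+1$ for all $a\in X$\;
}
\Return no\;
\end{algorithm}

\begin{lemma}\label{lem:ascend}
Algorithm~\ref{alg:ascend} runs in time $2^m|I|^{O(1)}$. If a $(B,t)$-profile exists, the algorithm returns a table $T$, and every $(B,t)$-profile $s$ satisfies $s\ge T$ and $s(B)-T(B)\le t|B|$.
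\end{lemma}
\begin{proof}
There are at most $n$ rounds, and each inspects at most $2^m$ sets. Fix a $(B,t)$-profile $s$, together with its set $W$ and its assignment. We show that $T\le s$ throughout. This holds initially.

Suppose that $T\le s$, that the algorithm chooses $X$, and that $E=\{a\in X\mid T_a=s_a\}$ is non-empty. Consider an agent $v\in W$ with $D_v(T)\subseteq X$ and some $e\in D_v(T)\cap E$. If $v$ is assigned to $a$, then
\[
(a,T_a)\succeq_v(a,s_a)\succeq_v(e,s_e)=(e,T_e)\succeq_v(a,T_a).
\]
All these tuples are therefore tied. It follows that $T_a=s_a$ and $a\in D_v(T)\subseteq X$, so $a\in E$. Adding the $t$ agents outside $W$, we see that at most $s(E)+t=T(E)+t$ agents have a set $D_v(T)\subseteq X$ that meets $E$.

Every other agent with $\emptyset\ne D_v(T)\subseteq X$ has $D_v(T)\subseteq X\setminus E$. By the minimality of $X$, there are at most $T(X\setminus E)+t|X\setminus E|$ of them. The two counts sum to at most $T(X)+t|X|$, although $X$ is overfull. Hence $E=\emptyset$, and the update preserves $T\le s$.

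In particular, $T(B)\le s(B)=n-t$ at all times, so the algorithm returns a table. At that point $B$ is not overfull. Every $v\in W$ has $D_v(T)\ne\emptyset$, since $T\le s$. This gives $s(B)=|W|\le T(B)+t|B|$.
\end{proof}

\begin{theorem}\label{thm:fpt}
If $\rho$ has finitely many loose levels, then $\rho$-\Stab{} is solvable in time $2^{O(m\log m)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
Let $K$ be the largest loose level, or $0$ if there is none. We guess the set $B$ of posts with congestion above $K$, and the exact congestion of each remaining post. There are $(K+2)^m$ guesses. Let $t\le Km$ be the total congestion outside $B$.

If $B=\emptyset$, we have guessed the whole profile. Otherwise, let $s$ be the profile of a $\rho$-stable assignment that agrees with the guess. Since $\rho(s_b)\le s_b$ for all $b\in B$, the restriction of $s$ to $B$ is a $(B,t)$-profile. By Lemma~\ref{lem:ascend}, it exceeds the computed table by at most $Km^2$ in each coordinate and is nowhere smaller. This leaves at most $(Km^2+1)^m$ candidates, and we test each with Lemma~\ref{lem:flow}.
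\end{proof}

\subsection{An Exceptional Rule for Strict Preferences}

Recall that $\rho^*(0)=2$ and $\rho^*(k)=1$ for $k\ge1$. Algorithm~\ref{alg:star} moves a pointer $t_v=(a_v,d_v)$ down the list of each agent $v$, in the spirit of the house allocation algorithm of~\cite{GSV}. Agent $v$ has \emph{reached} a tuple $x$ if $x\succeq_v t_v$. Let $C(b)$ be the set of agents who have reached $(b,1)$. Call $b$ \emph{forced} if some agent has reached $(b,2)$. Note that $v\in C(a_v)$. Agent $v$ is \emph{blocked} if
\begin{enumerate}
\item[(a)] $|C(a_v)|>d_v$, or
\item[(b)] $v\in C(b)$ for some forced post $b\ne a_v$.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Finding a $\rho^*$-stable assignment in a strict instance}\label{alg:star}
$t_v\gets$ the first tuple of $v$'s list, for all $v\in V$\;
\While{some agent $v$ is blocked}{
  \lIf{$t_v$ is the last tuple of $v$'s list}{\Return no}
  $t_v\gets$ the next tuple of $v$'s list\;
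}
\Return the assignment $v\mapsto a_v$\;
\end{algorithm}

\begin{theorem}\label{thm:star}
Algorithm~\ref{alg:star} solves $\rho^*$-\Stab{} on strict instances in polynomial time.
\end{theorem}
\begin{proof}
There are at most $n^2$ rounds. Suppose that a $\rho^*$-stable assignment $\Pi$ exists. We claim that at all times, no agent $v$ receives a tuple better than $t_v$ under $\Pi$. This is true initially. While it is true, $\Pi$ has two properties.
\begin{itemize}
\item \emph{A non-empty post $b$ holds all of $C(b)$.} An agent of $C(b)$ who is elsewhere receives a tuple that is no better than $(b,1)$ and differs from it. By strictness, he objects to $b$.
\item \emph{A forced post $b$ is non-empty.} Otherwise, an agent who has reached $(b,2)$ objects to $b$ for the same reason.
\end{itemize}
Let $v$ be blocked. In case (a), the first property shows that $a_v$ cannot have congestion $d_v$. In case (b), the two properties give $\Pi(v)=b\ne a_v$. In both cases $v$ does not receive $t_v$, so he receives a later tuple of his list. This proves the claim and shows that the algorithm does not answer no.

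Now suppose that the algorithm returns an assignment, and put $S_b=\{v\mid a_v=b\}\subseteq C(b)$. As no agent is blocked, $|S_{a_v}|\le d_v$. So each agent $v$ receives a tuple at least as good as $t_v$. Consider a post $b\ne a_v$.

If $S_b\ne\emptyset$, then $C(b)=S_b$. For a forced post this follows from (b). For an unforced post, any $w\in S_b$ has $d_w=1$, and (a) gives $|C(b)|\le1$. Thus $v\notin C(b)$, that is, $t_v\succ_v(b,1)$.

If $S_b=\emptyset$, then $b$ is not forced, because an agent who had reached $(b,2)$ would be blocked by (b). Thus $t_v\succ_v(b,2)$. In neither case does $v$ object to $b$.
\end{proof}

\section{NP-Hardness for All Other Rules}\label{sec:np}

A rule outside Theorem~\ref{thm:easy} satisfies both $\rho\not\ge\NS$ and $\rho\not\le\CP$. We use the two conditions separately. The first lets us turn generalized instances into ordinary ones (Section~\ref{sec:pad}). The second makes generalized instances hard (Sections~\ref{sec:loose} and~\ref{sec:empty}). Each gadget depends on at most four values of $\rho$, which is why the rule may otherwise be arbitrary.

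\subsection{Padding Lists with One Tight Level}\label{sec:pad}

To lengthen the lists, we append a post that no original agent can use in a stable assignment. The idea extends the pair of dummy agents in~\cite[Construction~1]{CGW23} from level $1$ to any tight level.

\begin{construction}\label{con:pad}
Let $k$ be a tight level of $\rho$. Let $I$ be a generalized instance with $N$ agents. Write $\ell_v$ for the length of agent $v$'s list and $\Lambda=\max_v\ell_v$, and put $n=N+\Lambda+k+1$. The instance $I'$ has three new posts $g_1,g_2,g_3$ and the following agents.
\begin{align*}
\text{each original agent }v&\colon\ (\text{his list in }I)\succ\blk{g_1}{n-\ell_v},\\
\text{one agent }p&\colon\ (g_1,1)\succ\blk{g_2}{n-1},\\
\text{one agent }q&\colon\ \blk{g_2}{k}\succ\blk{g_1}{n-k},\\
k-1\text{ \emph{anchors}}&\colon\ \blk{g_2}{n},\\
\Lambda\text{ \emph{idle} agents}&\colon\ \blk{g_3}{n}.
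\end{align*}
There are $n$ agents, and every list has length $n$. If $I$ is strict, then so is $I'$.
\end{construction}

\begin{lemma}\label{lem:pad}
$I$ has a $\rho$-stable assignment if and only if $I'$ has one.
\end{lemma}
\begin{proof}
Extend a stable assignment of $I$ by placing $p$ at $g_1$, agent $q$ and the anchors at $g_2$, and the idle agents at $g_3$. Each new agent receives an acceptable tuple that he prefers to all tuples of other posts. Each original agent prefers his tuple to all tuples of new posts. So the extension is stable.

Conversely, take a stable assignment of $I'$, and suppose that an original agent is at $g_1$. Agent $p$ accepts $g_1$ only alone, so he is at $g_2$ with the $k-1$ anchors. Agent $q$ does not accept $(g_2,k+1)$, so he is at $g_1$. Nobody else lists $g_2$, so its congestion is exactly $k$. Since $\rho(k)\le k$, agent $q$ objects to $g_2$, a contradiction. Hence the original posts hold exactly the original agents, and the restriction to $I$ is stable.
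\end{proof}

\subsection{Rules with a Loose Level}\label{sec:loose}

If $j$ is loose, then an agent who accepts a post only up to congestion $j$ cannot object to it when it holds $j$ agents. We exploit this through a packing problem that does not mention stability.

\begin{quote}
\Over\\
\textbf{Input:} A set $R$ of \emph{slots} with capacities $c_r\ge0$, a set $H$ of \emph{homes}, and a set of agents. Each agent $v$ has a home $h_v\in H$, a \emph{tolerance} $\tau_v\ge1$, and a set $R_v\subseteq R$. Numbers are given in unary.\\
\textbf{Question:} Can each agent $v$ be placed at $h_v$ or in a slot of $R_v$, so that each slot $r$ holds at most $c_r$ agents, and $h_v$ holds at most $\tau_v$ agents whenever $v$ stays there?
\end{quote}

\begin{lemma}\label{lem:over}
Given an \Over{} instance and a loose level $j\ge\max_rc_r$ of $\rho$, one can construct a strict generalized instance with $|R|+|H|+1$ posts that has a $\rho$-stable assignment if and only if the \Over{} instance is solvable. The time is polynomial in $j$ and the input size.
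\end{lemma}
\begin{proof}
The posts are the slots, the homes, and a new post $z$. Agent $v$ lists the blocks $\blk rj$ for $r\in R_v$ in any order, followed by $\blk{h_v}{\tau_v}$. For each slot $r$, add $j-c_r$ \emph{anchors} with the list $\blk rj$, and $c_r$ \emph{fillers} with the list $\blk rj\succ\blk z{c(R)}$.

In a stable assignment, slot $r$ holds all its anchors and at most $j$ agents in total. So it holds at most $c_r$ original agents. The tolerances are respected because all received tuples are acceptable.

Conversely, take a solution of the \Over{} instance. Add the anchors, use the fillers to bring every slot to congestion exactly $j$, and send the unused fillers to $z$. All received tuples are acceptable. Nobody objects to a slot, since $\rho(j)>j$. A post that is not a slot occurs only as the last block of a list. An agent who lists it is either there or receives a tuple from an earlier block. So nobody objects to such a post either.
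\end{proof}

\begin{lemma}\label{lem:x3c}
\Over{} is NP-hard even if all capacities are $1$.
\end{lemma}
\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets}~\cite{GJ}, with a universe $U$ of size $3q$ and a family $\mathcal S$ of at least $q$ triples. The slots are the elements of $U$ and $|\mathcal S|-q$ \emph{spare} slots. Each $S\in\mathcal S$ is a home with four agents. Its \emph{leader} has tolerance $1$ and may use every spare slot. For each $u\in S$, it has a \emph{member} with tolerance $3$ who may use the slot $u$.

Given an exact cover, keep the leaders of its triples at home and send their members to their slots. For the other triples, keep the members at home and send the leaders to distinct spare slots. Conversely, in any solution at least $q$ leaders stay at home. Their members must all leave, so the corresponding triples are pairwise disjoint. They form an exact cover.
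\end{proof}

\subsection{Rules That Overestimate Empty Posts}\label{sec:empty}

A rule $\rho\not\le\CP$ without loose levels has $\rho(0)\ge2$ and $\rho(1)=1$. An agent who accepts a post only alone can then object to it when it has one occupant, but not when it is empty.

\begin{lemma}\label{lem:sat}
Let $\rho(0)\ge2$ and $\rho(1)=1$. It is NP-hard to decide whether a generalized instance has a $\rho$-stable assignment. If $\rho\ne\rho^*$, this holds even for strict generalized instances.
\end{lemma}
\begin{proof}
We reduce from \textsc{3-Sat}~\cite{GJ}. For each variable $x$, create two \emph{literal posts} $a_x,a_{\neg x}$ and a \emph{variable agent} with the list $(a_x,1)\succ(a_{\neg x},1)$. An assignment makes a literal true if the variable agent is at its post. Each clause $\ell_1\vee\ell_2\vee\ell_3$ gets its own copy of one of the following two gadgets.

\paragraph{First gadget.}
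There are posts $b_i,h_i$ and agents $y_i$ for $i\in[3]$, and one agent $w$:
\begin{align*}
y_i&\colon\ (b_i,1)\succ(h_i,1)\succ(a_{\neg\ell_i},1)\succ(b_i,2),\\
w&\colon\ (b_1,1)\succ(b_2,1)\succ(b_3,1)\succ(b_1,2)\sim(b_2,2)\sim(b_3,2).
\end{align*}
If $\rho(0)\ge3$, we break the ties in $w$'s list arbitrarily.

\paragraph{Second gadget.}
We use this gadget when $\rho(0)=2$ and $\rho\ne\rho^*$, and the first gadget otherwise. Here some $k\ge2$ satisfies $\rho(k-1)=1<\rho(k)$. There are posts $b,h_0,h_1,h_2,h_3$, agents $y_1,y_2,y_3,o$, and $k-1$ anchors:
\[
y_i\colon\ (h_i,1)\succ(a_{\neg\ell_i},1)\succ\blk bk,\qquad
o\colon\ (b,1)\succ(h_0,1),\qquad
\text{anchors}\colon\ \blk bk.
\]
The resulting generalized instance has ties only if $\rho=\rho^*$.

\paragraph{Correctness.}
Take a stable assignment. We first show that in each gadget some $y_i$ receives a tuple worse than $(a_{\neg\ell_i},1)$.

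In the first gadget, $w$ is at some $b_i$. If he were alone, $y_i$ would object to $b_i$, because $\rho(1)=1$. So $y_i$, the only other agent who lists $b_i$, receives $(b_i,2)$.

In the second gadget, the anchors are at $b$, so $o$ is at $h_0$. If $b$ held only the anchors, $o$ would object to it, because $\rho(k-1)=1$. So some $y_i$ is at $b$.

In both cases, consider the post $a_{\neg\ell_i}$. It holds at most one agent, since nobody accepts more. If it held one, $y_i$ would object to it. Hence it is empty, the variable agent is at $a_{\ell_i}$, and the clause is satisfied.

Conversely, take a satisfying truth assignment. Place each variable agent at the post of his true literal, and choose a true literal $\ell_i$ in each clause. Place $y_j$ at $h_j$ for $j\ne i$. In the first gadget, place $w$ and $y_i$ at $b_i$. In the second, place $y_i$ and the anchors at $b$, and $o$ at $h_0$. All received tuples are acceptable.

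The posts $h_i$ and all posts of false literals are empty. They are perceived at congestion at least $2$, which nobody accepts, so nobody objects to them. This settles the variable agents and the chosen agents $y_i$.

In the first gadget, for $j\ne i$, the post $b_j$ is empty. Agent $y_j$ prefers only $(b_j,1)$ to his tuple, so he does not object. Agent $w$ perceives $b_j$ either at $(b_j,2)$, which is then tied with his own tuple, or at an unacceptable tuple.

In the second gadget, each $y_j$ with $j\ne i$ has his best tuple, and the anchors list no other post. Agent $o$ perceives $b$ at congestion $\rho(k)\ge2$, which he does not accept. Thus the assignment is stable.
\end{proof}

\subsection{The Classification and Two Variants}

\begin{lemma}\label{lem:gen}
If $\rho\not\le\CP$, then it is NP-hard to decide whether a generalized instance has a $\rho$-stable assignment. If also $\rho\ne\rho^*$, this holds for strict generalized instances.
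\end{lemma}
\begin{proof}
If $\rho$ has a loose level, fix one and combine Lemmas~\ref{lem:over} and~\ref{lem:x3c}. Otherwise $\rho(1)=1$ and $\rho(0)\ge2$, and Lemma~\ref{lem:sat} applies.
\end{proof}

\begin{theorem}\label{thm:np}
If $\rho\not\ge\NS$ and $\rho\not\le\CP$, then $\rho$-\Stab{} is NP-complete. If also $\rho\ne\rho^*$, it is NP-complete on strict instances.
\end{theorem}
\begin{proof}
The rule has a tight level. Fix one, and apply Construction~\ref{con:pad} and Lemma~\ref{lem:pad} to the generalized instances of Lemma~\ref{lem:gen}.
\end{proof}

The padding step needs only one agent to have a tight level. This has a consequence for populations with mixed rules.

\begin{proposition}\label{prop:one}
Suppose that one designated agent objects according to $\CP$ and all others according to $\NS$. Then deciding whether a stable assignment exists is NP-complete, even on strict instances.
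\end{proposition}
\begin{proof}
Take the strict generalized instances of Lemma~\ref{lem:gen} for $\NS$. Apply Construction~\ref{con:pad} with $k=1$, and designate $q$. Among the new agents, the proof of Lemma~\ref{lem:pad} uses only the rule of $q$, and only through $\CP(1)\le1$.
\end{proof}

For non-decreasing rules, the hardness does not come from cutting the lists off after $n$ tuples.

\begin{proposition}\label{prop:complete}
Let $\rho(0)\le\rho(1)\le\cdots$, with $\rho\not\ge\NS$ and $\rho\not\le\CP$. Then deciding whether a $\rho$-stable assignment exists is NP-complete when every list is a strict order on all of $A\times[n]$.
\end{proposition}
\begin{proof}
Let $k$ be a tight level, so that $\rho(i)\le k$ for $0\le i\le k$. Since $\rho\ne\rho^*$, Lemma~\ref{lem:gen} gives hard strict generalized instances. Take one, with maximum list length $\Lambda$. Add $\Lambda$ idle agents with the list $\blk z\Lambda$ for a new post $z$, and $k$ \emph{guards} with empty lists. Let $n$ be the resulting number of agents, and add posts $g_0,\dots,g_n$. Append $\blk{g_0}k\succ\dots\succ\blk{g_n}k$ to every list. Then append a \emph{tail} with all remaining tuples in order of increasing congestion, breaking ties arbitrarily.

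A stable assignment of the original instance stays stable when we put the idle agents at $z$ and the guards at $g_0$. Conversely, take a stable assignment of the new instance. Some $g_i$ is empty and $\rho(0)\le k$, so nobody receives a tuple from his tail. In particular, $g_0$ holds at most $k$ agents and is perceived at congestion at most $k$. Hence nobody is at $g_1,\dots,g_n$, and the guards fill $g_0$. The original posts therefore hold exactly the original agents, each with a tuple from his original list. The restriction to them is stable.
\end{proof}

\section{W[1]-Hardness for the Number of Posts}\label{sec:w1}

Lemmas~\ref{lem:pad} and~\ref{lem:over} add only four posts in total. It thus suffices to show that \Over{} is hard with few slots and homes. We reduce from the following problem.

\begin{quote}
\textsc{Partitioned Subgraph Isomorphism}\\
\textbf{Input:} A graph $F$ with $\mu$ edges and no isolated vertices, and a graph $G$ whose vertices are partitioned into classes $V_i$, $i\in V(F)$.\\
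\textbf{Question:} Can one choose a vertex from each class so that the vertices chosen from $V_i$ and $V_j$ are adjacent for every edge $ij$ of $F$?
\end{quote}

This problem is W[1]-hard in $\mu$, as it contains \textsc{Multicolored Clique}. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(\mu)|V(G)|^{o(\mu/\log\mu)}$ for any computable $f$~\cite{Marx}.

\begin{lemma}\label{lem:psi}
There is a polynomial-time reduction from \textsc{Partitioned Subgraph Isomorphism} to \Over{} with $|R|+|H|\le7\mu$.
\end{lemma}
\begin{proof}
We first encode the input by inequalities, then make the inequalities monotone, and finally realize them by homes and slots.

\paragraph{Inequalities.}
Identify $V(G)$ with $[\Phi]$, and put $M=\Phi^2$. For each edge $e=ij$ of $F$, introduce a variable $x_e\in\{0,\dots,M\}$. Its values index, with repetitions, the edges of $G$ between $V_i$ and $V_j$. If there are no such edges, the answer is no.

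For each vertex $i$ of $F$, order its incident edges. For every two consecutive ones, require that the edges of $G$ they select have the same endpoint in $V_i$. These are at most $2\mu$ equations, and they are solvable if and only if the input is a yes-instance. Write them as at most $4\mu$ inequalities, indexed by $r$:
\begin{equation}\label{eq:sys}
\sum_{e}\varphi_{r,e}(x_e)\le0.
\end{equation}
Here each $\varphi_{r,e}$ is an integer-valued function with $|\varphi_{r,e}|\le\Phi$.

\paragraph{Monotone inequalities.}
Let $H=\{e^+,e^-\mid e\in E(F)\}$, and define
\[
f_{r,e^+}(x)=\varphi_{r,e}(x)-\varphi_{r,e}(0)+2\Phi x,\qquad
f_{r,e^-}(x)=2\Phi x,\qquad
c_r=\sum_e\bigl(2\Phi M-\varphi_{r,e}(0)\bigr).
\]
Each $f_{r,h}$ is non-decreasing with $f_{r,h}(0)=0$, and $c_r\ge0$. Consider the following system in variables $x_h\in\{0,\dots,M\}$, $h\in H$:
\begin{equation}\label{eq:mono}
x_{e^+}+x_{e^-}\ge M\quad\text{for all }e,\qquad
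\sum_{h\in H}f_{r,h}(x_h)\le c_r\quad\text{for all }r.
\end{equation}
By monotonicity, we may lower $x_{e^-}$ to $M-x_{e^+}$ in any solution. With this choice,
\[
\sum_{h\in H}f_{r,h}(x_h)=c_r+\sum_e\varphi_{r,e}(x_{e^+}).
\]
So \eqref{eq:mono} is solvable if and only if \eqref{eq:sys} is.

\paragraph{Homes and slots.}
Put $Q=1+\max_h\sum_rf_{r,h}(M)$ and $Z=2Q+1$. The set of homes is $H$. Each inequality $r$ is a slot of capacity $c_r$, and each edge $e$ of $F$ is a slot of capacity $MZ$. A home $h\in\{e^+,e^-\}$ has two kinds of agents.
\begin{itemize}
\item It has $MZ$ \emph{ballast} agents. They have tolerance $MZ+Q$ and may use the slot $e$.
\item For each $r$ and each $i\in\{0,\dots,M-1\}$, it has $f_{r,h}(i+1)-f_{r,h}(i)$ \emph{signal} agents of \emph{index} $i$. They have tolerance $iZ+Q$ and may use the slot $r$.
\end{itemize}
Each home has at most $Q$ signal agents. For each $x$, exactly $f_{r,h}(x)$ signal agents of $h$ have slot $r$ and index below $x$. All numbers are polynomially bounded, and there are at most $5\mu$ slots and $2\mu$ homes.

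\paragraph{Correctness.}
Take a solution of \eqref{eq:mono} with $x_{e^+}+x_{e^-}=M$ for all $e$. At each home $h$, keep $x_hZ$ ballast agents and the signal agents of index at least $x_h$. Send everyone else to his slot. Home $h$ holds at most $x_hZ+Q$ agents, which all its occupants tolerate. Slot $e$ holds $(2M-x_{e^+}-x_{e^-})Z=MZ$ agents. Slot $r$ holds $\sum_hf_{r,h}(x_h)\le c_r$ agents.

Conversely, take a solution of the \Over{} instance. Let $x_h$ be the least integer $x\ge0$ such that home $h$ holds at most $xZ+Q$ agents. Then $x_h\le M$. At least $MZ$ of the $2MZ$ ballast agents of $e^+$ and $e^-$ stay at home, so
\[
MZ\le(x_{e^+}+x_{e^-})Z+2Q.
\]
As $2Q<Z$, this gives $x_{e^+}+x_{e^-}\ge M$. By the choice of $x_h$, no signal agent of $h$ with index below $x_h$ can stay at home. Slot $r$ therefore holds at least $\sum_hf_{r,h}(x_h)$ agents, and this sum is at most $c_r$. So \eqref{eq:mono} holds.
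\end{proof}

\begin{theorem}\label{thm:w1}
Suppose that $\rho$ has a tight level and that its loose levels are dense. Then $\rho$-\Stab{} is W[1]-hard with respect to the number $m$ of posts, even on strict instances. Under ETH, it cannot be solved in time $f(m)|I|^{o(m/\log m)}$ for any computable $f$.
\end{theorem}
\begin{proof}
Take the \Over{} instance of Lemma~\ref{lem:psi}. By density, there is a loose level $j\ge\max_{r\in R}c_r$ of polynomial size, and we find it by evaluating $\rho$. Lemmas~\ref{lem:over} and~\ref{lem:pad} then produce, in polynomial time, an equivalent strict instance with $m\le7\mu+4$ posts. Both claims follow.
\end{proof}

\end{document}
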